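# The Cost of an Unknown Channel in High-Accuracy Federated Learning: Nearly Tight Bounds for Gaussian Fading with a Unimodal Doppler Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Over-the-air federated learning lets the wireless medium add the updates of $N$ devices. We determine how much of this gain survives when the fading drifts over time and can be learned only from the uplink. We consider a single-antenna server, a noiseless downlink, peak signal-to-noise ratio $P\ge1$, and independent stationary zero-mean Gaussian fading whose Doppler spectrum $S$, capped at one, is unimodal. The answer is governed by

$$J=\frac1{2\pi}\int_{-\pi}^{\pi}\log(1+S(\omega))\,d\omega .$$

For smooth strongly convex objectives in dimension $d$ and accuracy $\epsilon\le(8N)^{-2}$, every protocol needs $d(1+NJ)\log(1/\epsilon)$ channel uses in the worst case, up to a factor polylogarithmic in $NP$. The bound allows arbitrary coding, pilots, feedback and local computation. A zero-order algorithm with exact local loss values attains it up to factors polylogarithmic in $N$, $d$ and $\log(1/\epsilon)$, provided that the condition number is bounded and $d$ exceeds a mixing length of the channel. In this regime, one channel use aggregates about $\min(N,1/J)$ devices. For Gauss–Markov fading, $1/J$ is of the order of the *square root* of the coherence time. We also determine the capacity of the same channel for computing binary sums, up to a factor polylogarithmic in $NP$.

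**Keywords:** Federated learning, over-the-air computation, channel aging, zero-order, lower bounds.

## 1 Introduction

In federated learning (FL), $N$ devices train a shared model through a server without handing over their data (McMahan et al., 2017). On a wireless uplink, simultaneous transmissions add up, and a sum is all that the server needs. Over-the-air aggregation (Nazer and Gastpar, 2007; Amiri and Gündüz, 2020) therefore promises a training time that does not grow with $N$.

Each signal, however, arrives multiplied by a fading coefficient that is unknown and keeps changing. Estimating $N$ such coefficients consumes the uplink that superposition was meant to save. Mhanna and Assaad (2024) proposed to skip the estimation. Their zero-order (ZO) method sends two scalars per device and round, and exploits the correlation $K_{hh}$ between consecutive coefficients. For strongly convex losses and a noisy channel, they bound the squared error after $K$ rounds by $O(d^3N^3/\sqrt K)$. With constant steps, they obtain a linear rate to a neighborhood of the optimum. They attribute the growth in $N$ to the handling of the channel, and note that their estimate of it may be loose.

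This leaves open what an unknown channel costs the *best* protocol, and which feature of its time correlation sets that cost. A natural guess is that a channel with coherence time $\tau_c$ can serve about $\tau_c$ devices at once, since that many pilots fit in one coherence interval. For learning to high accuracy, we show that this guess can be wrong by a power of $\tau_c$, and we identify the quantity that replaces it.

### 1.1 Related Work

**Aggregation Without Channel Knowledge.** Energy-based schemes estimate sums without instantaneous channel knowledge (Goldenbaum and Stańczak, 2013; Frey et al., 2020), and they have been applied to FL (Wen et al., 2024). Dahl et al. (2026) unify these schemes and compare their overhead with that of pilots. Şahin (2025) quantifies how phase coherence decays in a coherent scheme. These works analyze particular constructions.

**Lower Bounds.** Limits for estimation and optimization over Gaussian channels without fading are given by Lee et al. (2021), Jha et al. (2021) and Jha (2023). With separate digital links, high-accuracy optimization needs on the order of $Nd\log(1/\epsilon)$ bits (Korhonen and Alistarh, 2021, following Tsitsiklis and Luo, 1987). Superposition can evade that bound. We know of no published converse that describes the transition between the two situations in terms of the Doppler spectrum.

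**Noncoherent Capacity.** Shamai and Marzetta (2002) study how many users can usefully share a block-fading channel. For stationary fading, integrals of the same form as $J$ appear in single-user capacity (Lapidoth, 2005; Sethuraman and Hajek, 2005). Jindal and Lozano (2010) relate continuous fading to block fading for pilot-based transmission. Capacity bounds do not settle our question, because the server needs only the sum of the updates, whose entropy grows slowly with $N$.

**Tools We Borrow.** Conditioning on all devices but one is the cut-set argument for sums, and using one linear code at all devices is the standard way to protect a sum (Körner and Marton, 1979; Nazer and Gastpar, 2007). Lemma 7 adapts the resolvability bound of Barron and Cover (1991). Lemma 8 uses the matrix Blaschke products of Potapov (1955). Our algorithm uses variance reduction (Johnson and Zhang, 2013) and modulo quantization (Lu and De Sa, 2020).

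### 1.2 Contribution

Our main result, Theorem 9, applies to every feedback protocol under the fading assumptions of Section 2. For each device, take the information that the server receives about it, given the data of all the others. The sum of these $N$ quantities is at most $1/J$ per slot, up to a factor polylogarithmic in $NP$.

The proof shows that, whatever the devices transmit, nearly every device's signal can be reproduced by perturbing the fading of the other devices. We choose perturbations that shift Doppler frequencies toward zero, where the spectrum is larger. This handles spectra with sharp edges and long memory as well as Markov ones.

Together with a matching algorithm, the inequality gives the uplink complexity

$$T^*(\epsilon)=\widetilde\Theta\big(d\,(1+NJ)\log(1/\epsilon)\big).$$

This holds for $\epsilon\le(8N)^{-2}$, for $d$ above a mixing length, and for either a bounded condition number or a large network (Corollary 11). Table 1 lists some cases. We do not characterize lower accuracies, and we have not optimized constants or logarithms.

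**Table 1:** The aggregation gain $1/J$ and the resulting cost under the conditions of Corollary 11, up to logarithmic factors.

| Fading law | Gain $1/J$ | $T^*(\epsilon)/(d\log(1/\epsilon))$ |
|---|---|---|
| Independent across slots | $1$ | $N$ |
| Gauss–Markov | $\sqrt{\tau_c}$ | $1+N/\sqrt{\tau_c}$ |
| Doppler tail with exponent $p>1$ | $\tau_c^{1-1/p}$ | $1+N/\tau_c^{1-1/p}$ |
| Clarke | $\tau_c$ | $1+N/\tau_c$ |
| Worst case with lag-one correlation $\rho$ near 1 | $(1-\rho)^{-1/3}$ | $1+N(1-\rho)^{1/3}$ |

## 2 Federated Learning Framework

There are $N\ge2$ devices. Device $i$ holds data $\xi_i$ that determine a loss $F_i:\mathbb R^d\to\mathbb R$, which it can evaluate exactly. The goal is to find the minimizer $\theta^*$ of $F=\frac1N\sum_iF_i$.

**Assumption 1** *(on the losses) Each $\nabla F_i$ is $L$-Lipschitz, $F$ is $\mu$-strongly convex, and $\|\theta^*\|\le1$. We write $\kappa=L/\mu$.*

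In slot $t$, device $i$ sends a real number $x_{i,t}$ with $|x_{i,t}|\le\sqrt P$, where $P\ge1$. The server receives

$$y_t=\sum_{i=1}^Nh_{i,t}x_{i,t}+n_t. \tag{1}$$

**Assumption 2** *(on the channel) The $n_t$ are i.i.d. standard Gaussian. The processes $h_1,\dots,h_N$ are independent of one another and of the noise. Each is real, stationary, zero-mean and Gaussian, with*

$$r(t):=\mathbb E[h_{i,0}h_{i,t}]=\frac1{2\pi}\int_{-\pi}^\pi S(\omega)e^{\mathrm i\omega t}d\omega,\qquad r(0)=1,$$

*for an even density $S$.*

**Assumption 3** *(unimodality) The function $\bar S=\min(S,1)$ is nonincreasing on $(0,\pi]$.*

Assumption 3 is needed only for the lower bounds. Because of the cap, it also covers Clarke's U-shaped spectrum. We let $K_t=(r(s-s'))_{s,s'\le t}$ and define $J\in(0,\log2]$ as in the abstract.

A *protocol* of length $T$ uses a shared random seed $U$. The data, the seed and the channel are mutually independent. The input $x_{i,t}$ is any measurable function of $(\xi_i,y_1,\dots,y_{t-1},U)$ that obeys the power limit. The output $\hat\theta$ is a function of $y=(y_1,\dots,y_T)$ and $U$. Thus the downlink is free and instantaneous, and local computation is unlimited. The parameters $S,L,\mu$ are known. The fading itself is observed only through (1), so channel reciprocity is not available.

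Let $T^*(\epsilon)$ be the least length of a protocol that achieves $\|\hat\theta-\theta^*\|\le\epsilon$ with probability at least $2/3$ on every instance satisfying Assumption 1.

The real Gaussian fading in (1) follows Mhanna and Assaad (2024), whose $K_{hh}/\sigma_h^2$ is our $r(1)$. Our setting differs from theirs in three ways: we impose a power limit relative to the total receiver noise, we assume exact loss values, and we do not assume that the $F_i$ share a minimizer.

Throughout, $C$ and $c$ denote positive universal constants that may change between occurrences, and

$$m=\lceil\log_2(NP)\rceil .$$

## 3 The Tracked-Group ZO Algorithm

The algorithm serves the devices in groups small enough for their channels to be tracked, and obtains exact integer sums from each group. We describe the summation first.

### 3.1 Exact Sums over a Drifting Channel

Consider $M$ active devices during a frame of $H$ slots. In the next lemma, $h_t\in\mathbb R^M$ is the vector of their coefficients.

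**Lemma 4** *Let Assumption 2 hold, let $0<\eta\le1$, and suppose that $M\log\det(I+K_H)\le\eta H/288$. There is a fixed choice of pilot slots and of pilots in $\{\pm1\}^M$ such that at least $H/4$ of the other slots satisfy $\mathbb E\|h_t-\hat h_t\|^2\le\eta$. Here $\hat h_t$ is the conditional mean of $h_t$ given the earlier pilot outputs of the frame.*

*Proof: See Appendix A.1.*

For an integer $k\ge2$, define the *mixing length* $\tau(k)$ as the least positive integer such that

$$|r(t)|\le1/k\quad\text{and}\quad\log\det(I+K_t)\le2Jt\qquad\text{for all }t\ge\tau(k).$$

It is finite by the Riemann–Lebesgue lemma and by Szegő's theorem, which gives $t^{-1}\log\det(I+K_t)\to J$.

**Lemma 5** *Let Assumption 2 hold, and let $k\ge C\log N$ and $q\ge1$ be integers. Suppose that $N'\le N$ designated devices hold vectors in $\mathbb Z^d$, which may depend on the past. The server can compute their sum modulo $2^q$ in at most*

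$$Cqk\,(d+\tau(k))\,(1+k^2N'J)$$

*slots. Each coordinate is wrong with probability at most $qe^{-ck}$.*

*Proof: See Appendix A.2.*

### 3.2 Two-Point Gradient Estimator

For a resolution $\Delta>0$, put $\gamma=\Delta/L$. Device $i$ forms the integer vector $G_i(\theta)$ with coordinates

$$G_i(\theta)_l=\operatorname{round}\left(\frac{F_i(\theta+\gamma\mathbf e_l)-F_i(\theta-\gamma\mathbf e_l)}{2\gamma\Delta}\right).$$

The difference quotient is within $L\gamma/2=\Delta/2$ of the partial derivative, so

$$\|\Delta G_i(\theta)-\nabla F_i(\theta)\|\le\Delta\sqrt d. \tag{2}$$

The individual vectors $G_i$ can be very large near the optimum. The sums that the algorithm requests stay small, so their residues modulo $2^q$ determine them. We write $\mathrm{Sum}$ for the procedure of Lemma 5, with each residue read in $[-2^{q-1},2^{q-1})$.

**Algorithm 1** The tracked-group ZO algorithm

*Input:* accuracy $\epsilon$ and an integer $k$. Set $\theta=0$, $R=1$, $B=\lceil k\kappa^2\rceil$ and $q=\lceil\log_2(200(N+B)\kappa\sqrt d)\rceil$.

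For each of $\lceil\log_2(1/\epsilon)\rceil$ epochs:

1. Set $\bar\theta=\theta$ and $\Delta=\mu R/(32\sqrt d)$.
2. Compute $\bar g=\frac\Delta N\,\mathrm{Sum}_{i\le N}\,G_i(\bar\theta)$.
3. Repeat $\lceil2\kappa\rceil$ times:
   - Draw $i_1,\dots,i_B$ independently and uniformly. A device drawn several times multiplies its vector accordingly.
   - Compute $g=\bar g+\frac\Delta B\,\mathrm{Sum}_{a\le B}\big(G_{i_a}(\theta)-G_{i_a}(\bar\theta)\big)$.
   - Update $\theta\leftarrow\theta-g/L$.
4. Set $R\leftarrow R/2$.

*Output:* $\hat\theta=\theta$.

## 4 Convergence Analysis

We first bound the cost of Algorithm 1. We then prove the information inequality and deduce the matching lower bounds.

### 4.1 Convergence Rate of the Algorithm

**Theorem 6** *Let Assumptions 1 and 2 hold, and let $\epsilon\le1/2$. Put $\Lambda=\log(Nd\kappa\log(4/\epsilon))$ and $k=\lceil C\Lambda\rceil$. With probability at least $2/3$, Algorithm 1 returns $\hat\theta$ with $\|\hat\theta-\theta^*\|\le\epsilon$. The number of slots it uses is at most*

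$$C\Lambda^5\,(d+\tau(k))\,\big(\kappa+(N+\kappa^3)J\big)\log(1/\epsilon).$$

*Proof: See Appendix B.*

In particular, there is no error floor, although the noise level and the power are fixed.

### 4.2 An Information Inequality for All Protocols

Fix a protocol and any joint law of the data. Write $\xi_{-i}=(\xi_j)_{j\ne i}$ and $I_i=I(\xi_i;y\mid\xi_{-i},U)$. In terms of the realized inputs, define

$$s_i=(x_{i,t}h_{i,t})_{t\le T},\qquad D_j=\operatorname{diag}(x_{j,1},\dots,x_{j,T}),\qquad\Sigma_i=I+\sum_{j\ne i}D_jK_TD_j .$$

The vector $s_i$ is the contribution of device $i$. The matrix $\Sigma_i$ describes the disturbance that remains when the other devices' data are known and their fading is not.

**Lemma 7** *Under Assumption 2, for every positive probability mass function $\Pi$ on $\mathbb Z^T$,*

$$I_i\le\mathbb E\inf_{v\in\mathbb Z^T}\left\{2\log\frac1{\Pi(v)}+(s_i-v)^\top\Sigma_i^{-1}(s_i-v)\right\}.$$

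*Proof: See Appendix C.1.*

The infimum is inside the expectation. We may therefore examine the whole transmission in hindsight, even though the protocol uses feedback. The next lemma, which is deterministic, does so. A square-summable sequence $b$ has *spectrum in $\Omega$* if its Fourier transform $\hat b(\omega)=\sum_tb(t)e^{-\mathrm i\omega t}$ vanishes almost everywhere on $[-\pi,\pi]\setminus\Omega$.

**Lemma 8** *Let $x_{i,t}\in[-1,1]$ be arbitrary for $i\le N$ and $1\le t\le T$, and let $0<w\le\pi$. There are complex sequences $b_{ij}\in\ell^2(\mathbb Z)$, $j\ne i$, with spectrum in $[0,w]$, such that:*

*(a) $\sum_{j\ne i}|b_{ij}(t)|^2\le81$ for all $i$ and all $t\in\mathbb Z$;*

*(b) $\sum_i\sum_{j\ne i}\|b_{ij}\|_2^2\le CmT/w$;*

*(c) $\big|x_{i,t}-\sum_{j\ne i}b_{ij}(t)x_{j,t}\big|\le2^{1-m}$ for all but $Cm^3T/w$ pairs $(i,t)$.*

*Proof: See Appendix C.2.*

So, apart from about $1/w$ devices per slot, each input is a slowly varying combination of the other inputs.

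**Theorem 9** *Let Assumptions 2 and 3 hold. For every protocol of length $T$ and every joint law of the data,*

$$\sum_{i=1}^NI(\xi_i;y\mid\xi_{-i},U)\le Cm^5\,T\,\min\{N,1/J\}.$$

*Proof: See Appendix C.3.*

By Lemma 8, $x_ih_i\approx\sum_{j\ne i}x_j\,(b_{ij}h_i)$. The server would thus see almost the same output if device $i$ were silent and each $h_j$ were changed by $b_{ij}h_i$. We apply $b_{ij}$ to the negative frequencies of $h_i$ and take real parts. Each frequency then moves toward zero or lands in $[0,w]$, so the changes are hard to detect. Their total cost is about $1/(w\bar S(w))$ per slot, and the best $w$ makes this about $1/J$.

### 4.3 The Optimal Convergence Rate

**Theorem 10** *Let Assumptions 2 and 3 hold. For all $d\ge1$, $\kappa\ge1$ and $\epsilon\le(8N)^{-2}$,*

$$T^*(\epsilon)\ge\frac c{m^5}\,d\,(1+NJ)\log(1/\epsilon).$$

*The bound already holds for the losses $F_i(\theta)=\frac\mu2\|\theta-\xi_i\|^2$ with $\|\xi_i\|\le1$.*

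*Proof: See Appendix D.1.*

Theorems 6 and 10 combine as follows.

**Corollary 11** *Let Assumptions 1–3 hold, let $\epsilon\le(8N)^{-2}$, and let $d\ge\tau(k)$ with $k$ as in Theorem 6. If $\kappa=O(1)$, or if $N\ge\kappa^3+\kappa/J$, then*

$$T^*(\epsilon)=\widetilde\Theta\big(d(1+NJ)\log(1/\epsilon)\big),$$

*where $\widetilde\Theta$ hides fixed powers of $m$ and $\Lambda$.*

In this regime, additional devices are nearly free until $N$ reaches $1/J$. Past that point the cost grows linearly in $N$, and raising the power changes this by at most a polylogarithmic factor.

### 4.4 Capacity for Computing Sums

Give each device $\lfloor\mathsf RT\rfloor$ independent uniform bits. Let $\mathsf C_\oplus$ be the supremum of the rates $\mathsf R$ at which the server can recover the bitwise sum modulo two, with error probability tending to zero as $T\to\infty$. No condition on accuracy or dimension is needed here.

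**Corollary 12** *Under Assumptions 2 and 3,*

$$\frac c{m^3(1+NJ)}\le\mathsf C_\oplus\le\frac{Cm^5}{1+NJ}.$$

*The left inequality needs only Assumption 2.*

*Proof: See Appendix D.2.*

## 5 Examples

**Example 1 (Gauss–Markov fading).** Let $r(t)=\rho^{|t|}$ with $0\le\rho<1$, and put $\tau_c=1/(1-\rho)$. Assumption 3 holds, and $1+S(\omega)=(2-2\rho\cos\omega)/|1-\rho e^{\mathrm i\omega}|^2$. Integrating the logarithm gives

$$J=\log\big(1+\sqrt{1-\rho^2}\big)\asymp\tau_c^{-1/2}.$$

The mixing length is modest. Indeed, $\log\det(I+K_t)$ is twice the information about one fading process in $t$ observations with unit noise. The value preceding these slots accounts for at most $\log(1+t)$ of it. Given that value, the Markov property and the Kolmogorov–Szegő prediction formula bound the rest by $tJ$. Hence $\tau(k)\le C\tau_c\log k$.

**Example 2 (Clarke's model).** For $\tau_c\ge2$, let $S(\omega)=2(\tau_c^{-2}-\omega^2)^{-1/2}$ on $|\omega|<1/\tau_c$ and zero elsewhere (Clarke, 1968). Then $\bar S$ is the indicator of the band. The bound $S\ge2\tau_c$ on the band and Jensen's inequality give $J\asymp(\log\tau_c)/\tau_c$. This channel supports nearly quadratically more devices than a Gauss–Markov channel with the same coherence time.

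**Example 3 (power-law tails).** Let $S(\omega)\propto(1+\tau_c|\omega|)^{-p}$ with fixed $p>1$ and $\tau_c\ge1$. Put $\omega_*=\tau_c^{1/p-1}$. Up to constants depending on $p$, the density $S$ is at least one on $[0,\omega_*]$ and at most $(\omega_*/\omega)^p$ on $(0,\pi]$. Hence $J\asymp\omega_*$.

**Example 4 (only the lag-one correlation is specified).** Mhanna and Assaad (2024) prescribe only $\rho=r(1)$. Suppose that $\rho\ge0$, and put $w=(1-\rho)^{1/3}$. Jensen's inequality on $[0,w]$, and $\log(1+S)\le S$ elsewhere, give

$$J\le\frac w\pi\log\Big(1+\frac\pi w\Big)+\frac{1-\rho}{1-\cos w}\le C(1-\rho)^{1/3}\log\frac e{1-\rho}.$$

The exponent is sharp. For small $w$, take density one on $[-w,w]$ and add the remaining power evenly on $[-w^2,w^2]$. Then Assumption 3 holds, $1-\rho\asymp w^3$, and $J\ge cw$.

**Example 5 (Assumption 3 cannot be dropped).** For small $w$, take density one on $[-w,w]$ and put the remaining power evenly on $\pi-w^4\le|\omega|\le\pi$. Then $J\ge cw$. Let the devices send each symbol twice, and let the server use $(y_{2t}-y_{2t+1})/\sqrt2$. After scaling down the inputs by a constant, this is again a channel satisfying Assumption 2. Its fading has one component of variance $O(w^3)$ and one whose spectrum has measure $O(w^4)$, so its own integral $J$ is $O(w^3)$. For $N=\lceil w^{-3}\rceil$ and $P=1$, the left inequality of Corollary 12 gives rate at least $c/m^3$. As $w\to0$, this violates the right inequality for the original spectrum.

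## 6 Conclusion

For Gaussian fading with a unimodal Doppler spectrum, the cost of not knowing the channel is a factor $1+NJ$ in uplink time, up to logarithms. We proved this for computing binary sums and, under the conditions of Corollary 11, for high-accuracy strongly convex learning. The cost depends on the tail of the spectrum as well as on the coherence time. In these settings, no blind or coded scheme improves on group-wise channel tracking by more than logarithmic factors. We leave open the corresponding law at moderate accuracy, the sharp logarithms, and spectra with several peaks.

## Appendix A. Summation over the Channel

### A.1 Proof of Lemma 4

Draw $p_1,\dots,p_H$ independently. Each is zero with probability $1/2$ and otherwise uniform on $\{\pm1\}^M$. Given these vectors, the outputs $y_t=p_t^\top h_t+n_t$ are jointly Gaussian with covariance $I+\sum_iD_iK_HD_i$, where $D_i=\operatorname{diag}(p_{i,1},\dots,p_{i,H})$.

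Let $Q_t$ be the covariance of $h_t$ given the earlier outputs. It depends only on $p_1,\dots,p_{t-1}$. Factoring the determinant into innovation variances gives

$$\sum_t\log(1+p_t^\top Q_tp_t)=\log\det\Big(I+\sum_iD_iK_HD_i\Big)\le M\log\det(I+K_H).$$

The inequality uses $D_i^2\preceq I$ and the subadditivity of $\log\det(I+\cdot)$ on positive semidefinite matrices.

For uniform signs $p$, the variable $p^\top Q_tp$ has mean $\operatorname{tr}Q_t$ and second moment at most $3(\operatorname{tr}Q_t)^2$. By the Paley–Zygmund inequality, it is at least $\frac12\operatorname{tr}Q_t$ with probability at least $1/12$. So whenever $\operatorname{tr}Q_t>\eta$, the $t$-th summand has conditional mean at least $\frac1{24}\log(1+\eta/2)\ge\eta/72$.

The expected number of slots with $\operatorname{tr}Q_t>\eta$ is therefore at most $H/4$. The expected number with $p_t=0$ is $H/2$. Hence some realization has at least $H/4$ slots with both $p_t=0$ and $\operatorname{tr}Q_t\le\eta$. Fix it, and take as pilot slots those with $p_t\ne0$. The other outputs are pure noise, so discarding them does not change $Q_t$. ∎

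### A.2 Proof of Lemma 5

**Masking.** Each device adds to every coordinate a fresh uniform residue modulo $2^q$, taken from $U$. The binary digits of the masked values are independent, uniform, and independent of the channel. Represent them as signs. It suffices to split the devices into groups and find the integer sum of the signs for each group, digit and coordinate. The server then reassembles the sum and subtracts the masks.

Put $\eta=1/(64k^2)$, $M=\lfloor\eta/(576J)\rfloor$ and $d'=d+\tau(k)$.

**The case $M\ge1$.** Use $\lceil N'/M\rceil$ groups of size at most $M$. Give each group one frame of $H=4kd'$ slots per digit. Since $H\ge\tau(k)$, Lemma 4 applies and provides slots $t_1<\dots<t_{kd'}$ with prediction error at most $\eta$. Coordinate $l\le d$ uses

$$\mathcal T=\{t_{l+ad'}:0\le a<k\}.$$

These slots are at least $\tau(k)$ apart, so the covariance of $(h_{i,t})_{t\in\mathcal T}$ has norm at most $2$. Note that $\mathbb E|h_{i,t}|=\sqrt{2/\pi}>3/4$. By Gaussian concentration for Lipschitz functions, except with probability $(N+k)e^{-ck}$,

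$$\sum_{t\in\mathcal T}|h_{i,t}|\ge\frac{3k}4\ \text{ for all }i\text{ in the group},\qquad\|h_t-\hat h_t\|\le\frac1{4\sqrt k}\ \text{ for all }t\in\mathcal T. \tag{3}$$

On this event, $\sum_{t\in\mathcal T}|\hat h_{i,t}|\ge k/2$.

Device $i$ takes $a_{i,t}=\operatorname{sign}(\hat h_{i,t})$ until the running total of $a_{i,t}\hat h_{i,t}$ would pass $k/2$. It reduces $|a_{i,t}|$ in that slot so that the total is exactly $k/2$, and takes $a_{i,t}=0$ afterwards. This rule is causal. If its sign is $\sigma_i$, the device sends $\sigma_ia_{i,t}\in[-1,1]$. On the event (3),

$$\sum_{t\in\mathcal T}y_t=\frac k2\sum_i\sigma_i+\sum_i\sigma_iu_i+\sum_{t\in\mathcal T}n_t,\qquad u_i=\sum_{t\in\mathcal T}a_{i,t}(h_{i,t}-\hat h_{i,t}),$$

and $\|u\|\le\sqrt k/4$.

The signs are independent of $u$ and of the event (3). By Hoeffding's inequality and the Gaussian tail bound, each of the last two sums is smaller than $k/8$ in absolute value, except with probability $2e^{-ck}$. Rounding $\frac2k\sum_{t\in\mathcal T}y_t$ then gives $\sum_i\sigma_i$.

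**The case $M=0$.** Use groups of one device and frames of $kd'$ slots without pilots. Define $\mathcal T$ in the same way, using all slots. The device sends its digit, $0$ or $1$, in every slot of $\mathcal T$. The statistic $\sum_{t\in\mathcal T}|y_t|$ has mean $k\sqrt{2/\pi}$ or $k\sqrt{4/\pi}$, and the covariance of these outputs has norm at most $3$. Comparing the statistic with $k$ therefore errs with probability at most $e^{-ck}$.

In both cases there are at most $1+Ck^2N'J$ groups, which gives the slot count. A union bound over groups and digits gives the error bound, because $k\ge C\log N$. ∎

## Appendix B. Convergence Rate of the Algorithm

We prove Theorem 6. Pad the calls to $\mathrm{Sum}$ with silence so that their schedule is fixed. Suppose that an epoch starts with $\|\bar\theta-\theta^*\|\le R$, and that the current iterate satisfies $\|\theta-\theta^*\|\le R$.

By (2) and smoothness, the integer sums in steps 2 and 3 have norm at most $33N\kappa\sqrt d$ and $66B\kappa\sqrt d$, respectively. Both are below $2^{q-1}$, so a successful call returns them exactly.

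The vectors $\nabla F_i(\theta)-\nabla F_i(\bar\theta)$ have norm at most $2LR$. The average of $B$ samples thus deviates from its mean by at most $2LR/\sqrt B\le\mu R/16$ in expectation, since we may assume $k\ge1024$. By McDiarmid's inequality, the deviation exceeds $\mu R/8$ with probability at most $e^{-ck}$. Otherwise, (2) gives

$$\|g-\nabla F(\theta)\|\le\frac{\mu R}8+\frac{3\mu R}{32}\le\frac{\mu R}4 .$$

The map $\theta\mapsto\theta-\nabla F(\theta)/L$ is $(1-1/\kappa)$-Lipschitz and fixes $\theta^*$. The next iterate $\theta^+$ therefore satisfies

$$\|\theta^+-\theta^*\|\le(1-1/\kappa)\|\theta-\theta^*\|+\frac R{4\kappa}.$$

So the iterates stay within $R$ of $\theta^*$, and the epoch ends within $(e^{-2}+1/4)R\le R/2$. By induction, the final error is at most $\epsilon$.

The total failure probability is at most $C\kappa\log(1/\epsilon)\,(qd+1)e^{-ck}$. This is at most $1/3$ when the constant in $k$ is large enough. By Lemma 5, the number of slots in one epoch is at most

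$$Cqk(d+\tau(k))\big[1+k^2NJ+\kappa(1+k^2BJ)\big].$$

Substituting $q,k\le C\Lambda$ and $B\le C\Lambda\kappa^2$ finishes the proof. ∎

## Appendix C. The Information Inequality

### C.1 Proof of Lemma 7

Condition on $(U,\xi,h_i)$. Every input is then a function of $y\in\mathbb R^T$. Call $a:\mathbb R^T\to\mathbb R^T$ *predictable* if $a_t(y)$ depends only on $y_1,\dots,y_{t-1}$.

Run the protocol with the contribution of device $i$ replaced by a predictable $a$. Let $\varphi$ be the standard Gaussian density and $\varphi_\Sigma$ the density of $\mathcal N(0,\Sigma)$. The output has density

$$p_a(y)=\mathbb E_{h_{-i}}\prod_t\varphi\Big(y_t-a_t(y)-\sum_{j\ne i}h_{j,t}x_{j,t}(y)\Big)=\varphi_{\Sigma_i(y)}\big(y-a(y)\big).$$

The second equality is a Gaussian convolution, computed with $y$ held fixed. The true conditional density of the output is $p_{s_i}$.

For a constant $v$, both $v$ and $2s_i-v$ are predictable. Hence

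$$\bar p=\sum_v\Pi(v)p_v\qquad\text{and}\qquad\tilde p=\sum_v\Pi(v)p_{2s_i-v}$$

are probability densities, and $\bar p$ depends only on $(U,\xi_{-i})$. Since relative entropy is nonnegative,

$$I_i\le I(\xi_i,h_i;y\mid\xi_{-i},U)\le\mathbb E\log\frac{p_{s_i}}{\bar p}\le\mathbb E\log\frac{p_{s_i}^2}{\bar p\,\tilde p}.$$

For every $y$ and $v$, the parallelogram identity gives

$$\bar p\,\tilde p\ge\Pi(v)^2p_v\,p_{2s_i-v}=\Pi(v)^2p_{s_i}^2\exp\big(-(s_i-v)^\top\Sigma_i^{-1}(s_i-v)\big).$$

Optimizing over $v$ at each point proves the lemma. ∎

### C.2 Proof of Lemma 8

Let $\mathcal H^2$ be the Hardy space of the upper half-plane, with $\|f\|^2=\int_{\mathbb R}|f|^2$. By the Paley–Wiener theorem, its members are the functions

$$f(\zeta)=\frac1{2\pi}\int_0^\infty\hat f(\omega)e^{\mathrm i\omega\zeta}d\omega,\qquad\|f\|^2=\frac1{2\pi}\int_0^\infty|\hat f|^2<\infty .$$

The $L^2$ norm of $f$ on any horizontal line is at most $\|f\|$. Averaging the subharmonic function $|f|^2$ over disjoint discs of radius $1/2$ therefore gives

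$$\sum_{t\in\mathbb Z}|f(t+\mathrm iu)|^2\le2\|f\|^2\qquad(u\ge1). \tag{4}$$

Put $\alpha=1+3m/w\le Cm/w$, $\zeta_t=t+\mathrm i\alpha$ and $x_t=(x_{i,t})_{i\le N}$.

**Step 1: a matrix function that annihilates the inputs.** Define recursively

$$\Phi_t(\zeta)=I-\frac{2\mathrm i\alpha}{\zeta-\bar\zeta_t}\,u_tu_t^*,$$

where $u_t\in\mathbb C^N$ is the normalization of $\Phi_{t-1}(\zeta_t)\cdots\Phi_1(\zeta_t)x_t$. If that vector is zero, take the first basis vector.

The matrix $\Phi_t(\zeta)$ multiplies $u_t$ by $(\zeta-\zeta_t)/(\zeta-\bar\zeta_t)$ and fixes its orthogonal complement. Hence $\Theta=\Phi_T\cdots\Phi_1$ is unitary on the real line and contractive above it, and

$$\Theta(\zeta_t)x_t=0\qquad(1\le t\le T). \tag{5}$$

The entries of $I-\Theta$ are rational, have their poles in the lower half-plane, and vanish at infinity. They therefore belong to $\mathcal H^2$.

At infinity, $\operatorname{tr}(I-\Theta(\zeta))=2\mathrm i\alpha T/\zeta+O(|\zeta|^{-2})$. Closing the contour in the upper half-plane shows that $\int_{-X}^X\operatorname{tr}(I-\Theta)\to2\pi\alpha T$ as $X\to\infty$. On the real line, unitarity gives $\|I-\Theta\|_F^2=2\operatorname{Re}\operatorname{tr}(I-\Theta)$. Thus

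$$\sum_{i,j}\|\delta_{ij}-\Theta_{ij}\|^2=4\pi\alpha T. \tag{6}$$

Note that the right side of (6) has no factor $N$.

**Step 2: solving row $i$ for $x_i$.** We need a bounded approximate inverse of $\Theta_{ii}$. Define

$$\psi(z)=\left(\frac{1-z}{1-(1-1/m)z}\right)^m,\qquad\phi(z)=\frac{1-\psi(z)}z .$$

On the closed unit disc, $|\psi|\le(1-\frac1{2m})^{-m}\le2$. Since $\psi(0)=1$, the function $\phi$ is analytic there, and the maximum principle gives $|\phi|\le3$. If $|z|\le1$ and $|1-z|\le\frac1{2m}$, then $|\psi(z)|\le2^{-m}$, because the denominator has modulus at least $1/m$.

For $j\ne i$, set $\beta_{ij}=-\phi(\Theta_{ii})\Theta_{ij}\in\mathcal H^2$. Contractivity and (6) give

$$\sum_{j\ne i}|\beta_{ij}(\zeta)|^2\le9,\qquad\sum_i\sum_{j\ne i}\|\beta_{ij}\|^2\le36\pi\alpha T. \tag{7}$$

By (5),

$$x_{i,t}-\sum_{j\ne i}\beta_{ij}(\zeta_t)x_{j,t}=\psi\big(\Theta_{ii}(\zeta_t)\big)\,x_{i,t}. \tag{8}$$

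By (4) and (6), at most $32\pi m^2\alpha T$ pairs $(i,t)$ have $|1-\Theta_{ii}(\zeta_t)|>\frac1{2m}$. For all other pairs, (8) has modulus at most $2^{-m}$.

**Step 3: limiting the bandwidth.** Let $V$ be the de la Vallée Poussin kernel on $\mathbb R$ whose transform equals one on $[-w/2,w/2]$ and vanishes outside $[-w,w]$. It satisfies $0\le\hat V\le1$ and $\|V\|_1\le3$. Define

$$b_{ij}(t)=\int_{\mathbb R}V(s)\beta_{ij}(t-s+\mathrm i\alpha)\,ds=\frac1{2\pi}\int_0^w\hat V(\omega)\hat\beta_{ij}(\omega)e^{-\alpha\omega}e^{\mathrm i\omega t}d\omega .$$

The first formula, Minkowski's inequality and (7) give (a). The second shows that $b_{ij}$ has spectrum in $[0,w]$ and that $\|b_{ij}\|_2\le\|\beta_{ij}\|$, which gives (b).

Finally, $\beta_{ij}(\zeta_t)-b_{ij}(t)=f_{ij}(t+\mathrm i)$, where $\hat f_{ij}=(1-\hat V)e^{-(\alpha-1)\omega}\hat\beta_{ij}$. This transform vanishes below $w/2$, so $\|f_{ij}\|^2\le e^{-3m}\|\beta_{ij}\|^2$. By Cauchy–Schwarz, (4) and (7),

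$$\sum_{i,t}\Big|\sum_{j\ne i}\big(\beta_{ij}(\zeta_t)-b_{ij}(t)\big)x_{j,t}\Big|^2\le72\pi Ne^{-3m}\alpha T\le72\pi\,4^{-m}\alpha T,$$

where we used $N\le2^m$. So the inner sum exceeds $2^{-m}$ in modulus for at most $72\pi\alpha T$ pairs. Together with Step 2, this gives (c). ∎

### C.3 Proof of Theorem 9

Since $\mathbb Ey_t^2\le1+N^2P$ and each slot has fresh unit noise, the Gaussian entropy bound gives $I_i\le\frac T2\log(1+N^2P)\le CmT$. This settles the case $J\le1/N$.

For the other case, we first prove that for every $w\in(0,\pi]$ with $\bar S(w)>0$,

$$\sum_iI_i\le\frac{Cm^4T}{w\bar S(w)}. \tag{9}$$

**Step 1: splitting the fading by spectral level.** For $0\le a\le m$, let

$$\Omega_a=\{\omega\in(-\pi,0):2^{-a}\le\bar S(\omega)<2^{1-a}\},$$

and let $\Omega_{m+1}$ be the rest of $(-\pi,0)$. By Assumption 3, these sets are intervals, possibly empty.

We may realize the fading as $h_{i,t}=\operatorname{Re}\sum_{a=0}^{m+1}z_i^a(t)$. Here the $z_i^a$ are independent stationary circular complex Gaussian processes on $\mathbb Z$, with spectral densities $4S\mathbf 1_{\Omega_a}$. Their variances $\nu_a=\frac2\pi\int_{\Omega_a}S$ satisfy

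$$\sum_a\nu_a=2,\qquad\sum_{a\le m}2^a\nu_a\le6,\qquad\nu_{m+1}\le2^{1-m}. \tag{10}$$

**Step 2: perturbing the other channels.** Apply Lemma 8 to the realized inputs divided by $\sqrt P$, with bandwidth $w/2$. Its construction is measurable in the inputs. Call the pairs excluded in (c) *exceptional*.

Put $w_0=2^{-m}w/(2T)$ and $\chi(t)=w_0^{-1}\int_0^{w_0}e^{\mathrm i\omega t}d\omega$. Then

$$|\chi|\le1,\qquad|\chi(t)-1|\le2^{-m}\quad(1\le t\le T),\qquad\|\chi\|_2^2=2^{m+2}\pi T/w .$$

For $a\le m$ and $j\ne i$, define the sequences $g_{ij}^a=b_{ij}\,\chi\,z_i^a$ and $g_{ij}=\sum_{a\le m}g_{ij}^a$.

The sequence $\chi z_i^a$ is almost surely square-summable. Its expected energy spectrum is a multiple of $|\hat\chi|^2*(S\mathbf 1_{\Omega_a})$, so almost surely it has spectrum in $\Omega_a+[0,w_0]$. Multiplying sequences convolves their transforms. Hence $g_{ij}^a$ has spectrum in $\Omega_a+[0,w]\subset(-\pi,\pi)$. This holds path by path, so it does not matter that $b_{ij}$ depends on the fading.

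If $\omega\in\Omega_a$ and $0\le\omega'\le w$, then $|\omega+\omega'|\le\max(|\omega|,w)$. Assumption 3 thus gives $S\ge2^{-a}\bar S(w)$ almost everywhere on $\Omega_a+[0,w]$. Write $\|g\|_S^2=\frac1{2\pi}\int|\hat g|^2/S$, with $0/0=0$. Then

$$\|g_{ij}\|_S^2\le\frac{m+1}{\bar S(w)}\sum_{a\le m}2^a\|g_{ij}^a\|_2^2. \tag{11}$$

By parts (a) and (b) of Lemma 8,

$$\sum_i\sum_{j\ne i}\|g_{ij}^a\|_2^2\le2m\nu_a\frac{CmT}w+81\sum_i\sum_{t\in\mathbb Z}|\chi(t)|^2\big(|z_i^a(t)|^2-2m\nu_a\big)_+ .$$

The variable $|z_i^a(t)|^2$ is exponential with mean $\nu_a$, so the positive part has mean $\nu_ae^{-2m}$. Since $N2^me^{-2m}\le1$, the right side has expectation at most $C\nu_am^2T/w$. With (10) and (11), we obtain

$$\mathbb E\sum_i\sum_{j\ne i}\|g_{ij}\|_S^2\le\frac{Cm^3T}{w\bar S(w)}. \tag{12}$$

**Step 3: the residual.** For $1\le t\le T$, define

$$\begin{aligned}e_{i,t}&=s_{i,t}-\operatorname{Re}\sum_{j\ne i}x_{j,t}g_{ij}(t)\\&=\operatorname{Re}\Big[x_{i,t}z_i^{m+1}(t)+\Big(x_{i,t}-\chi(t)\sum_{j\ne i}b_{ij}(t)x_{j,t}\Big)\sum_{a\le m}z_i^a(t)\Big].\end{aligned}$$

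Let $Z_{i,t}=|z_i^{m+1}(t)|+3\cdot2^{-m}\big|\sum_{a\le m}z_i^a(t)\big|$. By (10), $\mathbb EZ_{i,t}^2\le C2^{-m}\le C/(NP)$.

For a nonexceptional pair, the factor in round brackets has modulus at most $3\cdot2^{-m}\sqrt P$, so $|e_{i,t}|\le\sqrt P\,Z_{i,t}$. For every pair, part (a) bounds that factor by $10\sqrt{NP}$, so $|e_{i,t}|\le4^{m+1}Z_{i,t}$.

For any $u\in\mathbb R^T$, Fourier inversion and Cauchy–Schwarz give

$$\Big|\sum_tu_tx_{j,t}g_{ij}(t)\Big|\le\|g_{ij}\|_S\,(u^\top D_jK_TD_ju)^{1/2}.$$

Consequently, for any $v$,

$$\langle u,s_i-v\rangle^2\le\Big(\|e_i-v\|^2+\sum_{j\ne i}\|g_{ij}\|_S^2\Big)\,u^\top\Sigma_iu .$$

Taking $u=\Sigma_i^{-1}(s_i-v)$ yields

$$(s_i-v)^\top\Sigma_i^{-1}(s_i-v)\le\|e_i-v\|^2+\sum_{j\ne i}\|g_{ij}\|_S^2. \tag{13}$$

**Step 4: applying Lemma 7.** Take $\Pi=\Pi_0^{\otimes T}$, where

$$\Pi_0(0)=1-\frac1{2N},\qquad\Pi_0(l)=\frac1{4N|l|(|l|+1)}\quad(l\ne0).$$

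For device $i$, let $v_t$ be an integer nearest to $e_{i,t}$ if $(i,t)$ is exceptional, and let $v_t=0$ otherwise. Consider the quantity $2\log(1/\Pi_0(v_t))+(e_{i,t}-v_t)^2$. For a nonexceptional pair it is at most $2/N+PZ_{i,t}^2$. For an exceptional pair it is at most

$$2\log(4N)+4\log(2+|e_{i,t}|)+\tfrac14\le Cm+4Z_{i,t}^2 .$$

There are at most $Cm^3T/w$ exceptional pairs. The sum over all pairs therefore has expectation at most

$$2T+\frac{Cm^4T}w+4P\sum_{i,t}\mathbb EZ_{i,t}^2\le\frac{Cm^4T}w .$$

Together with Lemma 7, (12) and (13), this proves (9).

**Step 5: choosing $w$.** Let $A=\sup_{0<w\le\pi}w\bar S(w)\in(0,\pi]$. For $\omega>A$ we have $\bar S(\omega)\le A/\omega<1$, and hence $S(\omega)\le A/\omega$. Using Jensen's inequality on $[0,A]$ and $\int_0^\pi S=\pi$, we get

$$J\le\frac A\pi\log\Big(1+\frac\pi A\Big)+\frac A\pi\log\frac\pi A\le A\log\Big(1+\frac\pi A\Big).$$

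Since $\log(1+u)\le\sqrt u$, it follows that $J\le\sqrt{\pi A}$. If $J>1/N$, then $\pi/A\le\pi^2N^2$, and the display gives $A\ge cJ/m$. Apply (9) with any $w$ such that $w\bar S(w)\ge A/2$. ∎

## Appendix D. Consequences of the Information Inequality

### D.1 Proof of Theorem 10

Draw the $\xi_i$ independently and uniformly from the unit ball, and let $F_i(\theta)=\frac\mu2\|\theta-\xi_i\|^2$. Assumption 1 holds, with $\theta^*=\frac1N\sum_i\xi_i$.

Given a successful protocol, set $\hat\xi_i=N\hat\theta-\sum_{j\ne i}\xi_j$. The event $\|\hat\xi_i-\xi_i\|\le N\epsilon$ has probability at least $2/3$. If $\xi_i$ were independent of $(y,\xi_{-i},U)$, a volume comparison would bound its probability by $(N\epsilon)^d$. Since $\xi_i$ is independent of $(\xi_{-i},U)$, data processing for relative entropy gives

$$I_i=I(\xi_i;y,\xi_{-i},U)\ge\frac{2d}3\log\frac1{N\epsilon}-\log2\ge\frac d3\log\frac1\epsilon .$$

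The last step uses $1/(N\epsilon)\ge8/\sqrt\epsilon$. Summing over $i$ and applying Theorem 9, we find

$$T\ge\frac c{m^5}\,d\,\max\{1,NJ\}\log\frac1\epsilon .$$

This proves the theorem. ∎

### D.2 Proof of Corollary 12

The sum modulo two and $\xi_{-i}$ together determine $\xi_i$. Fano's inequality thus gives $I_i\ge(1-o(1))\mathsf RT\log2$ for each $i$, and Theorem 9 gives the right inequality.

For the left inequality, call Lemma 5 repeatedly with $q=1$, $k=\lceil C\log N\rceil$ and $d=\tau(k)$. Choose $C$ so that each coordinate fails with probability at most $1/20$. The cost is at most $Cm^3(1+NJ)$ slots per coordinate.

The failure events in a call depend only on its masked digits, fading and noise. The masked digits are i.i.d. whatever the data, and a stationary Gaussian process with a spectral density is mixing. The failure indicators of successive calls therefore form a stationary ergodic sequence. With probability tending to one, at most a tenth of all coordinates fail.

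By the Gilbert–Varshamov bound, binary linear codes of rate at least $1/4$ and relative distance above $1/5$ exist at all large lengths. Let all devices encode their bits with the same such code. The sum of their codewords is the codeword of the desired sum, which the server recovers by minimum-distance decoding. ∎
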